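# Trust the First Critic: Convergence Past Overshooting and the Sharp Worst-Case Error of TTC Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Trust the Critics (TTC) algorithm of Milne, Bilocq and Nachman denoises an image by moving it along the gradients of a sequence of Wasserstein-1 critics, each retrained on the output of the previous step. We ask what the retrained critics do to an individual image. Can they correct the first critic's choice of a clean image, or lose track of it? With exact critics and a natural stopping rule, we show that they essentially do neither. Let $B^2$ be the Bayes-optimal mean squared error plus the noise variance of one pixel. For every compactly supported data distribution, TTC converges geometrically down to Wasserstein-1 distance $O(B)$, with a constant independent of the dimension $d$. This holds although overshooting begins at the first step, so that the known convergence theorem never applies. Up to a logarithmic factor, the output lies within $O(B)$ of the point selected by the first critic. As a consequence we determine the worst-case ratio of the mean squared error of TTC to $B^2$: it is of order exactly $\sqrt{d/\log d}$. In the extremal example, TTC settles on a wrong image and no number of further critics corrects it.

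## 1. Introduction

Let $\nu$ be a distribution of clean images in $\mathbb R^d$. A noisy image is $X=Y+\sigma Z$, where $Y\sim\nu$ and $Z$ is an independent standard Gaussian vector. Write $\mu$ for the law of $X$. A critic, or Kantorovich potential, is a maximizer in

$$
W_1(\mu,\nu)=\sup_{u\in 1\text{-Lip}}\ \int u\,d\mu-\int u\,d\nu .
$$

TTC [1] starts from $\mu_0=\mu$, finds a critic $u_n$ for $(\mu_n,\nu)$, and sets

$$
\mu_{n+1}=(I-\eta_n\nabla u_n)_\#\mu_n,\qquad \eta_n=\theta\,W_1(\mu_n,\nu).
$$

It uses neither paired data nor a noise model, and it denoises well in the experiments of [1].

The existing theory does not explain this. The convergence theorem of [1] requires that no point overshoot its target, and we will see that in denoising some points do so immediately. Moreover, convergence of distributions would not be enough: a denoiser must return the clean image that produced its input. No critic is told which image that is, and the later critics do not even see Gaussian noise. They might correct the first critic, as retraining is meant to do [2], or they might lead the sample elsewhere.

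We measure their effect against the best denoiser. Set

$$
M(s)=\min_f\mathbb E|f(Y+sZ)-Y|^2,\qquad B=\sqrt{M(\sigma)+\sigma^2},\qquad L=\sigma\sqrt d .
$$

Errors are summed over all $d$ coordinates. Thus $L$ is the size of the noise, and $B\ll L$ means that substantial denoising is possible. We prove three results.

1. TTC keeps its geometric rate past overshooting, until $W_1(\mu_n,\nu)=O(B)$. No manifold, smoothness or separation assumption is placed on $\nu$.
2. All the retrained critics together change the first critic's answer by at most $O(B\sqrt{\log(2+L/B)})$. To this accuracy, TTC computes an optimal transport map from $\mu$ to $\nu$.
3. With $O(\log d)$ critics, the mean squared error of TTC is $O(\sqrt{d/\log d}\,B^2)$. This is sharp, however many critics are used.

After discussing earlier work in Section 2, we state the convergence results in Section 3 and the error bounds in Section 4. Section 5 discusses limitations. Appendix A contains all proofs.

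## 2. Related work

The closest papers are [1] and [2]. In [1], the identity $W_1(\mu_n,\nu)=(1-\theta)^nW_1(\mu,\nu)$ is proved as long as the steps stay below the minimal transport length. In [2], one step is shown to decrease $W_1$ if less than half of the mass overshoots, and TTC is proposed as an approximate transport map. Neither paper gives a rate after overshooting or bounds the restoration error. Both relate a single step to adversarial regularization [3]. Malik and Huang [4] study such updates as an Euler scheme with small steps, whereas our steps are as large as the distance to be covered.

Wang, Wen, Yan and Liu [5] propose transporting the noisy law to the clean law as an unsupervised denoising criterion. They relate it to the supervised criterion under the assumption that the reconstruction is independent of the noise. Liang [6] expands the one-dimensional transport map in powers of the noise level. A different denoiser, studied in [7, 8], transports the law of the posterior mean to $\nu$, and so presupposes the Bayes estimator.

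Comparisons with the Bayes risk, integrated over all noise levels, appear in Zadik's proof of the majorizing measure theorem [9] and, for the quadratic transport estimator, in [10]. There the loss is a constant factor. We consider one fixed noise level, the Euclidean cost, and an iterative algorithm, and the answer depends on the dimension.

Several tools come from information theory. Lemma 1 is a maximum entropy argument in the manner of Shannon's lower bound, and Lemma 2 turns entropy into a coupling, following Marton [11]. Our extremal example combines mismatched decoding [12] with the sharp threshold for codes of large minimum distance, which Tillich and Zémor [13] derived from Gaussian isoperimetry.

## 3. TTC as a denoiser

### 3.1. Background

Throughout, $d\ge2$ and $\nu$ has compact support. We write $\|V\|=(\mathbb E|V|^2)^{1/2}$, and $c,C$ denote positive universal constants.

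Let $(X,T)$ be an optimal coupling of two laws with finite first moments, and let $u$ be a Kantorovich potential. Almost surely $u(X)-u(T)=|X-T|$, and $u$ has unit slope along the segment $[T,X]$. If $u$ is differentiable at $X$, then

$$
X-T=|X-T|\,\nabla u(X). \tag{1}
$$

See [14, Chapter 3] for these facts.

In denoising, the minimal transport length is always zero. Indeed, let $y_*$ minimize $u$ on the support of $\nu$. Then $|X-T|\le u(X)-u(y_*)\le|X-y_*|$, and $\mu$ charges every neighbourhood of $y_*$.

### 3.2. The algorithm

Set $X_0=X$. Given $X_n$ with law $\mu_n$, let $(X_n,T_n)$ be an optimal coupling of $\mu_n$ and $\nu$, and put

$$
r_n=|X_n-T_n|,\qquad w_n=\mathbb E r_n=W_1(\mu_n,\nu).
$$

A step of deterministic size $\eta_n\ge0$ is

$$
X_{n+1}=X_n-\eta_nG_n,\qquad\text{where } |G_n|\le1\text{ and }X_n-T_n=r_nG_n. \tag{2}
$$

By (1), the choice $G_n=\nabla u_n(X_n)$ is of this form whenever $u_n$ is differentiable $\mu_n$-almost everywhere. Our results hold for every choice in (2), so we need not assume that the $\mu_n$ have densities.

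Write

$$
t_n=\sum_{k<n}\eta_k,\qquad s_n=w_0-t_n .
$$

We stop TTC when its steps add up to the initial distance $w_0$, shortening the last step if necessary:

$$
\eta_n=\min(\theta w_n,\ s_n),\qquad \theta\in[\tfrac12,1]. \tag{3}
$$

This rule uses only quantities that TTC already computes, and it changes nothing in the regime analysed in [1]. The range of $\theta$ includes the values $0.7$ and $0.9$ used in [1] and the value $1$ used in [2].

### 3.3. Convergence results

Our first theorem replaces the condition on the minimal transport length by a statistical quantity.

**Theorem 1.** *With the step sizes (3), for every $n\ge0$,*

$$
W_1(\mu_n,\nu)\le(1-\theta)^n\,W_1(\mu,\nu)+CB .
$$

The reason is geometric. Consider the ball having the first transport segment $[X,T_0]$ as a diameter. We show that any clean image $y$ can enter this ball only to a depth controlled by a function $\delta(y)$, whose $L^2(\nu)$ norm is $O(B)$. Later critics may reassign the targets, but the targets always have law $\nu$. Hence few samples can be assigned a target much closer than their remaining distance, and little mass overshoots until that distance is of order $B$.

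The same argument locates the output. Let

$$
X^\dagger=X-w_0G_0
$$

be the result of following the first critic for the whole distance.

**Theorem 2.** *With the step sizes (3), for every $n\ge0$,*

$$
\|X_n-X^\dagger\|\le(1-\theta)^nw_0+CB\sqrt{\log(2+L/B)} .
$$

*The same bound holds for $\mathbb E|X_n-T_0|$.*

The term $\sigma^2$ in $B^2$ cannot be omitted from Theorem 1. If $\nu$ is a point mass, then $M(\sigma)=0$, while $w_n\ge\mathbb E(\sigma|Z|-w_0)_+$ is of order $\sigma$.

## 4. The restoration error

We now compare the output with the image $Y$ that was actually corrupted.

**Theorem 3.** *With the step sizes (3), for every $n\ge\frac12\log_2d$,*

$$
\mathbb E|X_n-Y|^2\le C\sqrt{\frac d{\log d}}\;B^2 .
$$

The factor is sharp, even if the stopping rule is dropped.

**Theorem 4.** *For every sufficiently large $d$, there are a finitely supported $\nu$ and a noise level $\sigma$ such that*

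$$
B^2\le C\sigma^2\sqrt{d\log d},
$$

*while every iteration (2) with $0\le\eta_n\le W_1(\mu_n,\nu)$ satisfies*

$$
\mathbb P\Big(\inf_{n\ge0}|X_n-Y|\ge c\,\sigma\sqrt d\Big)\ge\frac12 .
$$

*In particular, $\mathbb E|X_n-Y|^2\ge c\sqrt{d/\log d}\,B^2$ for all $n$.*

Relative to the benchmark $B^2$, the worst-case loss in PSNR is therefore $5\log_{10}(d/\log d)+O(1)$ decibels. The failure is invisible in the training objective. In the example, Theorem 1 shows that TTC removes all but a vanishing fraction of the Wasserstein distance, yet its restoration error remains comparable to the noise.

Such a failure requires the Bayes risk to rise abruptly just above the level $\sigma$, as the following step in the proof of Theorem 3 shows.

**Proposition 1.** *With the step sizes (3), for every $\epsilon\in(0,1]$ and $n\ge\frac12\log_2d$,*

$$
\mathbb E|X_n-Y|^2\le C\Big(\frac1\epsilon+\log\big(2+\tfrac LB\big)\Big)B^2+C\,M\big((1+\epsilon)\sigma\big).
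$$

## 5. Discussion and conclusion

### 5.1. Limitations

Our results concern exact critics, population distributions and Gaussian noise. The constants are not optimized, so the theorems describe scaling and do not predict the PSNR values in [1]. The upper bounds assume $\theta\ge1/2$ and say nothing about steps taken after the stopping rule applies. We do not know whether the logarithm in Theorem 2 is necessary.

### 5.2. Conclusion

In denoising, the Bayes error bounds both the level down to which TTC converges geometrically and, up to a logarithm, the influence of retraining. On larger scales the first critic determines the output. Its choice can be worse than the Bayes benchmark by a factor of order $\sqrt{d/\log d}$ in mean squared error, and by no more.

## Appendix A. Proofs

Put $R=|Z|$. We use the elementary facts $\mathbb ER\le\sqrt d$, $\mathbb E(R-\sqrt d)^2\le2$ and $\mathbb ER^{-1}=\mathbb ER/(d-1)$, together with the following published results.

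- **(F1)** The function $M$ is nondecreasing, and the mutual information $I_s=I(Y;Y+sZ)$ satisfies $\frac{d}{ds}I_s=-M(s)/s^3$ [15].
- **(F2)** If $\pi$ is standard Gaussian, then $W_2^2(\rho,\pi)\le2\,\mathrm{KL}(\rho\,|\,\pi)$ [16]. If $\pi$ is uniform on $S^{d-1}$, then $W_2^2(\rho,\pi)\le\frac2{d-1}\mathrm{KL}(\rho\,|\,\pi)$, by the logarithmic Sobolev inequality of [17] and the theorem of [18].
- **(F3)** A $\Lambda$-Lipschitz function of $Z$ has variance at most $\Lambda^2$, and it exceeds its mean by $x$ with probability at most $e^{-x^2/(2\Lambda^2)}$. Also, $\mathbb P(R^2>d+2\sqrt{dx}+2x)\le e^{-x}$ [19].
- **(F4)** For all large $\ell$, there is a binary linear code of length $\ell$ and dimension at least $\ell/6$ whose nonzero words have weight at least $\ell/4$. This is the Gilbert–Varshamov bound [20].

In Sections A.1–A.3 we rescale so that $\sigma=1$. Thus $L=\sqrt d$ and $B^2=M+1$, where $M=M(1)$.

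### A.1. The geometry of the first critic

Write $u=u_0$ and $T=T_0$. We corrupt the target $T$ with fresh noise and restore it optimally. Let $Z'$ be an independent standard Gaussian vector, and set

$$
U=T+Z',\qquad S=\mathbb E[T\mid U],\qquad e=T-S,\qquad N=X-S .
$$

Since $(T,U)$ has the law of $(Y,X)$, we have $\mathbb E|e|^2=M$. For $s\ge1$, put

$$
N_s=Y+sZ-S,\qquad \alpha_s=\frac{|N_s|}{sL},\qquad \alpha=\alpha_1 .
$$

**Lemma 1.** *For $s\ge1$ and $0<p\le2$, let $\pi_{p,s}$ be the probability density proportional to $\exp\big(-\frac dp(|x|/(sL))^p\big)$. Then*

$$
0\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(N_s\mid U)\,\big|\,\pi_{p,s}\big)\le\frac dp\big(\mathbb E\alpha_s^p-1\big)+\frac12\log\frac2p+(s-1)M(s).
$$

*In particular, taking $p=1/2$,*

$$
2d\,\big(1-\mathbb E\sqrt{\alpha_s}\big)\le\log2+(s-1)M(s). \tag{4}
$$

*Proof.* Let $h$ denote differential entropy. The chain $Y+sZ\to T\to U$ is Markov, so $I(Y+sZ;U)\le I(T;U)=I_1$. Since $S$ is a function of $U$, (F1) gives

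$$
h(N_s\mid U)\ge h(Y+sZ)-I_1=h(sZ)+I_s-I_1\ge h(sZ)-(s-1)M(s).
$$

Write $\pi_{p,s}(x)=A_p^{-1}\exp\big(-\frac dp[(|x|/(sL))^p-1]\big)$. In polar coordinates,

$$
A_p=|S^{d-1}|\,(sL)^d\,(pd)^{-1/2}\,\vartheta(d/p),\qquad \vartheta(x)=\Gamma(x)\,x^{1/2-x}e^x .
$$

By Binet's formula $\vartheta$ is decreasing, so $A_p\le\sqrt{2/p}\,A_2$. Moreover $\pi_{2,s}$ is the density of $sZ$, and $h(sZ)=\log A_2$. The expected relative entropy equals $-h(N_s\mid U)+\log A_p+\frac dp(\mathbb E\alpha_s^p-1)$, and the claim follows. ∎

In particular $N\ne0$ almost surely, and we write $\hat N=N/|N|$. Lemma 1 holds for any coupling $(X,T)$. Optimality enters in the next lemma.

**Lemma 2.** *We have*

$$
d(\mathbb E\alpha-1)\le8M+\tfrac12\log2,\qquad \|(L-|N|)_+\|\le6B . \tag{5}
$$

*On an enlarged probability space there is a uniform unit vector $\Theta$, independent of $U$, with $L\|\hat N-\Theta\|\le6B$.*

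*Proof.* Let $K=d(\mathbb E\alpha-1)+\frac12\log2$. The density $\pi_{1,1}$ is radial. By Lemma 1 and data processing, the conditional law of $\hat N$ given $U$ has expected relative entropy at most $K$ with respect to the uniform law. Applying (F2) conditionally on $U$ and gluing, we obtain a uniform $\Theta$, independent of $U$, with

$$
\mathbb E|\hat N-\Theta|^2\le\frac{2K}{d-1}\le\frac{4K}d .
$$

We now build a competing coupling. Given $U$, draw $T'$ from the conditional law of $T$, independently of $(T,\Theta)$. Let $R'$ be a copy of $R$ independent of everything else. Then $T'\sim\nu$, and $T'$ is independent of $\Theta$, so $T'+R'\Theta$ has law $\mu$. Furthermore,

$$
\mathbb E|T'-T|^2=2M,\qquad \mathbb E[\Theta\cdot(T'-S)]=0 .
$$

The inequality $|R'\Theta+v|\le R'+\Theta\cdot v+|v|^2/(2R')$ therefore gives

$$
w_0\le\mathbb E|T'+R'\Theta-T|\le L-\mathbb E[\Theta\cdot e]+\frac{ML}{d-1}.
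$$

On the other hand, $w_0=\mathbb E|N-e|\ge L\,\mathbb E\alpha-\mathbb E[\hat N\cdot e]$. Combine the two bounds and multiply by $L$:

$$
d(\mathbb E\alpha-1)\le L\,\mathbb E[(\hat N-\Theta)\cdot e]+2M\le2\sqrt{KM}+2M\le\frac K2+4M .
$$

Thus $K\le8M+\log2\le 8B^2$. This proves the first bound in (5) and the assertion about $\Theta$.

Adding (4) with $s=1$ to the first bound in (5) gives $d\,\mathbb E(\sqrt\alpha-1)^2\le8B^2$. Since $(1-\alpha)_+\le2|1-\sqrt\alpha|$, the second bound follows. ∎

Define

$$
\delta(y)=L+u(y)-\mathbb E\,u(y+L\Theta).
$$

This function is nonnegative and $2$-Lipschitz. It measures how far $u$ is from rising with unit slope in all directions from $y$.

**Lemma 3.** *We have $\|(L-r_0)_+\|\le7B$, $\ 0\le L-w_0\le7B$, and $\|\delta\|_{L^2(\nu)}\le22B$.*

*Proof.* The first bound follows from (5) and $r_0\ge|N|-|e|$. The second follows from the first and from $w_0\le\mathbb E|X-Y|\le L$.

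For the third, let $\Psi=L+u(S)-u(S+L\Theta)\ge0$, so that $\delta(S)=\mathbb E[\Psi\mid U]$. Using $u(X)=u(T)+r_0$,

$$
u(S+L\Theta)\ge u(X)-|N-L\Theta|\ge u(S)+|N|-2|e|-|N-L\Theta| .
$$

Since $|N-L\Theta|\le\big||N|-L\big|+L|\hat N-\Theta|$, we obtain

$$
\Psi\le2(L-|N|)_++L|\hat N-\Theta|+2|e| .
$$

Hence $\|\delta(S)\|\le\|\Psi\|\le20B$ and $\|\delta(T)\|\le22B$. ∎

The next lemma is the statement about balls described after Theorem 1.

**Lemma 4.** *Let $O=X-\frac12w_0G_0$. Almost surely, for every $y\in\mathbb R^d$,*

$$
|y-O|\ge\tfrac12w_0-(w_0-r_0)_+-2\delta(y).
$$

*Proof.* For any points $y,P$, the Lipschitz bound gives

$$
\mathbb E\,u(y+L\Theta)\le u(P)+\sqrt{L^2+|y-P|^2},
$$

and therefore

$$
u(y)\le u(P)+\delta(y)+\frac{|y-P|^2}{2L}. \tag{6}
$$

Let $a=\min(r_0,w_0)\le L$. The lemma is trivial if $a=0$. Otherwise $|G_0|=1$, and $P=X-aG_0$ lies on $[T,X]$, so $u(P)=u(X)-a$. Combining (6) with $u(y)\ge u(X)-|X-y|$ yields

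$$
a-\delta(y)\le|X-y|+\frac{|y-P|^2}{2L}\le\frac{a^2+|X-y|^2+|y-P|^2}{2a}.
$$

Let $O'=(X+P)/2$. By the parallelogram identity, this says that $|y-O'|^2\ge a^2/4-a\delta(y)$. Consequently

$$
\frac a2-|y-O'|=\frac{a^2/4-|y-O'|^2}{a/2+|y-O'|}\le2\delta(y).
$$

Finally, $|O-O'|=(w_0-a)/2$ and $w_0-a=(w_0-r_0)_+$. ∎

### A.2. The retrained critics

*Proof of Theorem 1.* Let $\xi_n=w_n-s_n$. The triangle inequality gives $w_0\le t_n+w_n$, so $\xi_n\ge0$. By (3), $\eta_n\ge\theta s_n$, and hence

$$
0\le s_{n+1}\le(1-\theta)s_n\le s_n/2 . \tag{7}
$$

It remains to bound $\xi_n$.

Since $\eta_0\ge w_0/2$, the path of the sample passes through $O$, and $|X_n-O|\le t_n-w_0/2$ for $n\ge1$. Lemma 4 with $y=T_n$ gives

$$
r_n\ge s_n-D_n,\qquad D_n=(w_0-r_0)_++2\delta(T_n). \tag{8}
$$

This also holds trivially for $n=0$.

Let the law of $Q$ be the equal mixture of the laws of $2(w_0-r_0)_+$ and $4\delta(Y)$. By Lemma 3, $q:=\|Q\|\le64B$. Every $T_n$ has law $\nu$, so convexity gives, for all $n$ and $s\ge0$,

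$$
\mathbb E(D_n-s)_+\le\varphi(s):=\mathbb E(Q-s)_+\le\min\Big(q,\frac{q^2}{4s}\Big). \tag{9}
$$

Using $(X_{n+1},T_n)$ as a coupling,

$$
w_{n+1}\le\mathbb E|r_n-\eta_n|=w_n-\eta_n+2\,\mathbb E(\eta_n-r_n)_+ .
$$

By (8), $\eta_n-r_n\le D_n-s_{n+1}$. Therefore

$$
\xi_{n+1}\le\xi_n+2\varphi(s_{n+1}),\qquad \xi_0=0 . \tag{10}
$$

Suppose that $s_{n+1}>0$. Then (7), (9) and (10) give $\xi_n\le q^2/s_n$. Also $\theta w_n<s_n$ by (3), so $\xi_n\le s_n$. Multiplying these bounds gives $\xi_n\le q$.

If $s_k$ first vanishes at some finite $k$, this covers all $n\le k-2$. At most two more steps follow, each increasing $\xi_n$ by at most $2q$, and then the iteration is stationary. Thus $\xi_n\le5q\le320B$ for every $n$. ∎

*Proof of Theorem 2.* For $k\ge1$, let $\Gamma_k=t_k+r_k-|X-T_k|\ge0$. Since $(X,T_k)$ couples $\mu$ and $\nu$, we have $\mathbb E\Gamma_k\le\xi_k$. Note that

$$
X-T_k=\sum_{j<k}\eta_jG_j+r_kG_k,\qquad \eta_k\le s_k\le\eta_0 .
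$$

On the event $r_k\ge\eta_k/2$, separate the vector $\frac12\eta_k(G_0+G_k)$ from this sum and apply the triangle inequality to the rest. This gives

$$
\Gamma_k\ge\frac{\eta_k}2\big(2-|G_0+G_k|\big)\ge\frac{\eta_k}8|G_0-G_k|^2,
$$

where we used $|G_0+G_k|^2\le4-|G_0-G_k|^2$. On the complementary event, (8) gives $D_k>s_k/2$. Hence, by (9),

$$
\eta_k^2\|G_0-G_k\|^2\le8s_k\xi_k+4s_k^2\,\mathbb P(D_k>s_k/2)\le8s_k\xi_k+16s_k\varphi(s_k/4).
$$

We sum over $k\ge1$. By (7) and (10),

$$
\sum_ks_k\varphi(s_k/4)\le\mathbb E\Big[Q\sum_{k:\,s_k<4Q}s_k\Big]\le8q^2,
\qquad
\sum_ks_k\xi_k\le4\sum_js_j\varphi(s_j)\le32q^2 .
$$

It follows that $\sum_k\eta_k^2\|G_0-G_k\|^2\le384q^2$.

Now

$$
X_n-X^\dagger=s_nG_0+\sum_{1\le k<n}\eta_k(G_0-G_k).
$$

Let $k_1=\lceil\log_2(2+L/B)\rceil$. By Cauchy–Schwarz, the terms with $k\le k_1$ have total $L^2$ norm at most $20q\sqrt{k_1}$. The later terms contribute at most $2s_{k_1+1}\le2^{-k_1}L\le B$. This proves the first assertion. The second follows because

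$$
\mathbb E|X^\dagger-T_0|\le\mathbb E|r_0-w_0|=2\,\mathbb E(w_0-r_0)_+\le14B . \qquad∎
$$

### A.3. The upper bound on the restoration error

We compare the upper bound (5) at noise level $1$ with the lower bound (4) at a larger level. The following inequality converts the comparison into a bound on $Y-S$.

**Lemma 5.** *Let $z,v\in\mathbb R^d$ and $\lambda\in[\frac12,1)$, and set*

$$
g=(1-\lambda)|z|+\lambda|z+v|-2\sqrt{|z+\lambda v|}+1 .
$$

*Then*

$$
\min(|v|,1)^2\le\frac{56\,g}{1-\lambda}+8(|z|-1)^2 .
$$

*Proof.* Put $\beta=|z+\lambda v|$ and $b=(1-\lambda)|z|+\lambda|z+v|\ge\beta$. Then $g=(b-\beta)+(\sqrt\beta-1)^2$. Since $(\sqrt b-\sqrt\beta)^2\le b-\beta$, we have $(\sqrt b-1)^2\le2g$.

If $b>2$, then $g\ge1/12$ and the claim is immediate. If $b\le2$, then $(b-1)^2\le12g$ and $b^2-\beta^2\le4g$. Expanding the squares shows that

$$
|v|^2=\frac{(b-|z|)^2}{\lambda^2}+\frac{b^2-\beta^2}{\lambda(1-\lambda)} .
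$$

The right side is at most $96g+8(|z|-1)^2+8g/(1-\lambda)$, and $96\le48/(1-\lambda)$. ∎

*Proof of Proposition 1.* Let $\tau=1+\epsilon$. Apply Lemma 5 with $z=Z/L$, $v=(Y-S)/L$ and $\lambda=1/\tau$. Then $|z+v|=\alpha$ and $|z+\lambda v|=\alpha_\tau$. Since $\mathbb E|z|\le1$, the bounds (4) and (5) give

$$
d\,\mathbb Eg\le\lambda d(\mathbb E\alpha-1)+2d\big(1-\mathbb E\sqrt{\alpha_\tau}\big)\le8B^2+\epsilon M(\tau).
$$

We have $1-\lambda\ge\epsilon/2$ and $|T-Y|\le L|v|+|e|$. Hence

$$
\mathbb E\min(|T-Y|,L)^2\le C\big(B^2/\epsilon+M(\tau)\big). \tag{11}
$$

Next, $Z=(T-Y)+r_0G_0$ and $|r_0-R|\le|T-Y|$. Thus $|Z-RG_0|\le2\min(|T-Y|,R)$, and

$$
|X^\dagger-Y|=|Z-w_0G_0|\le2\min(|T-Y|,L)+3|R-L|+(L-w_0).
$$

By (11) and Lemma 3, $\mathbb E|X^\dagger-Y|^2\le C(B^2/\epsilon+M(\tau))$. Theorem 2 completes the proof, since $(1-\theta)^nw_0\le2^{-n}\sqrt d\le1$. ∎

*Proof of Theorem 3.* Set $\epsilon=\frac1{50}\sqrt{(\log d)/d}$, $\tau=1+\epsilon$ and $x=7\sqrt{d\log d}$. We claim that

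$$
M(\tau)\le d^{1/4}M+32 . \tag{12}
$$

Let $f$ be the Bayes estimator at noise level $1$. Given $V=Y+\tau Z$, estimate $Y$ by projecting $f(V)$ onto the closed ball of radius $\tau\sqrt{d+x}$ about $V$.

On the event $R^2\le d+x$, this ball contains $Y$, so the projection does not increase the error. On the corresponding set of noise values, the ratio of the density of $\tau Z$ to that of $Z$ is at most

$$
\tau^{-d}\exp\Big(\frac{(d+x)(\tau^2-1)}2\Big)\le\exp\Big(d\epsilon^2+\frac32x\epsilon\Big)\le d^{1/4}.
$$

This event therefore contributes at most $d^{1/4}M$ to the mean squared error.

The complementary event has probability at most $d^{-2}$ by (F3), and on it the error is at most $2\tau R\le4R$. By Cauchy–Schwarz, it contributes at most $16\sqrt{d(d+2)}/d\le32$. This proves (12).

Insert (12) in Proposition 1 and use $L/B\le\sqrt d$. ∎

### A.4. The lower bound

*Proof of Theorem 4.* We take a code that is just decodable at noise level $\sigma$ and add small details to its words. An estimator can ignore the details at little cost. The critic tries to fit them, which acts as extra noise and pushes the code past its decoding threshold.

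**Step 1: the data distribution.** Let $\ell=\lfloor d/3\rfloor$, and take a code as in (F4). Let $\mathcal A$ be the family of supports of its nonzero words, and define on $\mathbb R^\ell$

$$
F(x)=\max\Big(0,\ \max_{A\in\mathcal A}\frac1{|A|}\sum_{j\in A}x_j\Big).
$$

This function is convex, positively homogeneous and $(2/\sqrt\ell)$-Lipschitz. Let $\kappa=\mathbb EF(\zeta)$, with $\zeta$ standard Gaussian in $\mathbb R^\ell$. Then $\kappa\le2$.

For a lower bound on $\kappa$, choose a set $J$ of at least $\ell/6$ coordinates whose values determine a codeword and can be prescribed freely. Let $A$ be the support of the word with bits $1_{\{\zeta_j>0\}}$ for $j\in J$. This word is independent of the other coordinates of $\zeta$, so

$$
\kappa\ge\frac1\ell\,\mathbb E\sum_{j\in A}\zeta_j=\frac{|J|}{\ell\sqrt{2\pi}}\ge\frac1{16}.
$$

Set

$$
\gamma=70\sqrt{(\log\ell)/\ell},\qquad a=\sqrt{51\gamma},\qquad \sigma=(1-\gamma)/\kappa .
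$$

For large $d$ we have $a\le1$ and $\sigma\in[\frac14,16]$. Encode each bit of a codeword by a block in $\mathbb R^3$:

$$
0\mapsto(1,\pm a,0),\qquad 1\mapsto(-1,0,\pm a).
$$

Let $\Sigma\subset\mathbb R^d$ consist of all these encodings, with all choices of signs, padded with zeros. Let $\nu$ be uniform on $\Sigma$. Points of $\Sigma$ with different codewords are at distance at least $\sqrt\ell$.

Consider the group generated by sign changes of the second or third coordinate of any block, and by the maps applying $(x_1,x_2,x_3)\mapsto(-x_1,x_3,x_2)$ to all blocks in the support of a codeword. It acts isometrically and transitively on $\Sigma$. When computing error probabilities, we may therefore assume that every block of $Y$ is $(1,a,0)$. Write $(Z_{j1},Z_{j2},Z_{j3})$ for block $j$ of $Z$.

**Step 2: the Bayes risk is small.** Decode by minimum distance using only the first coordinate of each block, and output the corresponding blocks $(\pm1,0,0)$. The decoded word is wrong only if $\sigma F((-Z_{j1})_j)\ge1$. This variable has mean $1-\gamma$ and is $(32/\sqrt\ell)$-Lipschitz in $Z$. By (F3), the word is wrong with probability at most $1/\ell$. Hence $M(\sigma)\le\ell a^2+4$, and $B^2\le C\sigma^2\sqrt{d\log d}$.

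**Step 3: every critic points to the nearest element of $\Sigma$.** Suppose that $\mu_n$ has a density and is invariant under the group. The nearest-point map $\Pi$ onto $\Sigma$ is defined almost everywhere and is equivariant, so $\Pi_\#\mu_n=\nu$. It minimizes the cost pointwise, and thus gives the only optimal coupling: $T_n=\Pi(X_n)$.

On the Voronoi cell of $y\in\Sigma$, the update is $x\mapsto x-\eta_n(x-y)/|x-y|$. This map is equivariant and is a local diffeomorphism away from a closed null set. So $\mu_{n+1}$ is again invariant and has a density. By induction, $T_n=\Pi(X_n)$ and $r_n=\operatorname{dist}(X_n,\Sigma)$ for all $n$.

**Step 4: the first critic chooses a wrong codeword.** All points of $\Sigma$ have the same norm, so $\Pi(X)$ maximizes the inner product with $X$. After optimizing the signs, the score of the word with support $A$ exceeds that of the zero word by $2\sum_{j\in A}(\sigma H_j-1)$, where

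$$
H_j=-Z_{j1}+\frac a2\big(|Z_{j3}|-|b+Z_{j2}|\big),\qquad b=\frac a\sigma .
$$

Thus $T_0$ has a wrong codeword whenever $\sigma F(H)>1$. We bound $\mathbb EF(H)$ from below by two replacements.

First, $|b+Z_{j2}|$ has the law of $|b\omega+Z_{j2}|$, where $\omega$ is an independent random sign. The density of $b\omega+Z_{j2}$ relative to the standard Gaussian is $e^{-b^2/2}\cosh(bx)$, which has second moment $\cosh(b^2)$. Its relative entropy is therefore at most $\log\cosh(b^2)\le b^4/2$. By (F2), the laws of $|b+Z_{j2}|$ and $|Z_{j2}|$ are at $W_2$ distance at most $b^2$. Replacing the former by the latter in every block changes $\mathbb EF(H)$ by at most $ab^2$.

Second, the symmetric variable $\Delta_j=|Z_{j3}|-|Z_{j2}|$ satisfies

$$
|\Delta_j|=\min\big(|Z_{j3}+Z_{j2}|,\ |Z_{j3}-Z_{j2}|\big).
$$

The tail function $\psi(x)=\mathbb P(|\zeta_1|>x)$ is log-concave on $[0,\infty)$ with $\psi(0)=1$. Hence

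$$
\mathbb P(|\Delta_j|>\sqrt2\,x)=\psi(x)^2\ge\psi(2x),
$$

so $|\Delta_j|$ stochastically dominates $|\zeta_1|/\sqrt2$. For a convex function $f$ on $\mathbb R$, the sum $f(x)+f(-x)$ is nondecreasing in $x\ge0$. We may therefore replace the $\Delta_j$, one at a time, by independent centred Gaussians of variance $1/2$ without increasing the expectation of $F$.

Since $\sqrt{1+a^2/8}\ge1+a^2/17=1+3\gamma$, we conclude that for large $d$,

$$
\sigma\,\mathbb EF(H)\ge\sigma\kappa\sqrt{1+a^2/8}-\frac{a^3}\sigma\ge(1-\gamma)(1+3\gamma)-4a^3\ge1+\gamma .
$$

The variable $\sigma F(H)$ is $(48/\sqrt\ell)$-Lipschitz in $Z$. By (F3), $T_0$ has a wrong codeword with probability at least $1-1/\ell$.

**Step 5: later critics keep this codeword.** By symmetry, the conditional law of $r_0=\operatorname{dist}(X,\Sigma)$ given $Y$ does not depend on $Y$. Thus (F3) gives $\|r_0-w_0\|\le\sigma$, and the event

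$$
\mathcal E=\{|r_0-w_0|\le2\sigma\}
$$

has probability at least $3/4$.

The nearest point does not change along $[X,T_0]$, so the path of the sample follows this segment until it passes through $T_0$. In particular, for all $n$,

$$
r_n\le|X_n-T_0|\le|t_n-r_0|,\qquad\text{so}\qquad w_n\le\|r_n\|\le|s_n|+\sigma .
$$

Let $n_*$ be the first index with $s_{n_*}\le\sigma$, or $\infty$ if there is none. Since $\eta_n\le w_n$, we have $s_n\ge-\sigma$ for all $n\le n_*$. On $\mathcal E$, for these $n$, either $T_n=T_0$ or $|X_n-T_0|\le3\sigma$. In both cases $|T_n-T_0|\le6\sigma$.

If $n_*$ is finite, then $\|r_{n_*}\|\le2\sigma$, and $r_{n_*}\le3\sigma$ on $\mathcal E$. Moreover,

$$
r_{n+1}\le|X_{n+1}-T_n|=|r_n-\eta_n| .
$$

Because $0\le\eta_n\le\mathbb Er_n$, the norms $\|r_n\|$ are nonincreasing, so $\eta_n\le2\sigma$ for $n\ge n_*$. By induction, on $\mathcal E$ we have $|X_{n+1}-T_n|\le3\sigma$, and hence $|T_{n+1}-T_n|\le6\sigma$, for all $n\ge n_*$.

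For large $d$ we have $6\sigma<\sqrt\ell$, so on $\mathcal E$ all the $T_n$ have the same codeword. By Step 4, with probability at least $3/4-1/\ell\ge1/2$ the event $\mathcal E$ occurs and this codeword is wrong. Since $T_n$ is the point of $\Sigma$ nearest to $X_n$, we then have, for every $n$,

$$
|X_n-Y|\ge\tfrac12|T_n-Y|\ge\tfrac12\sqrt\ell\ge c\,\sigma\sqrt d . \qquad∎
$$
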